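\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A\arabic{alemma}}
\theoremstyle{remark}
\newtheorem{rk}{Remark}
\newtheorem{ex}{Example}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\sigma}
\newcommand{\T}{\mathbf{T}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\ee}{\boldsymbol{\epsilon}}
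\newcommand{\mm}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}

\title{A short proof of asymptotic normality for variance
estimators in high-dimensional linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dicker (2012) estimated the residual variance and the signal-to-noise
ratio of a Gaussian linear model from the statistics $\|\y\|^2$ and
$\|X^T\y\|^2$. His main theorem bounds the total variation distance
between any smooth function of this pair and a normal random variable.
We give a short proof, for arbitrary dimension and predictor covariance.
Regressing the predictors on the outcomes shows that the statistic is
close to a quadratic polynomial in Gaussian variables, and one
integration by parts then gives the bound. The second order Poincar\'e
inequality and the matrix derivative calculations of the original proof
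are not needed. The same representation gives the exact means and
variances of the estimators from four moments of a chi-squared variable.
\end{abstract}

\section{Introduction}

Suppose that an outcome vector $\y\in\R^n$ and an $n\times d$ matrix of
predictors $X=(\x_1,\dots,\x_n)^T$ are related by
\begin{equation}\label{lm}
\y=X\bb+\ee,
\end{equation}
where $\bb\in\R^d$ is unknown, the errors have variance $\s^2>0$, and the
$\x_i$ have positive definite covariance matrix $\Sigma$. The signal
strength is $\tau^2=\bb^T\Sigma\bb$. For known $\Sigma$,
\citet{dicker2012} showed that $\s^2$, $\tau^2$ and $\tau^2/\s^2$ can be
estimated at rate $n^{-1/2}$ when $d/n$ is bounded, even if $\bb$ is
dense and $d>n$. (See also \citet{dicker2014}; our references to
numbered results are to the 2012 paper.) His estimators are functions of
\[
\T=(T_1,T_2)^T=\left(n^{-1}\|\y\|^2,\ n^{-2}\|X^T\y\|^2\right)^T.
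\]
His main result, Theorem 3, is a total variation bound for the normal
approximation of $h(\T)$, with $h\in C^2(\R^2)$ and $\Sigma$ arbitrary.

The original proof applies the second order Poincar\'e inequality of
\citet{chatterjee2009}, after computing and bounding the gradient and
Hessian of $h(\T)$ in the $n(d+1)$ entries of $(X,\ee)$. To use the
theorem one also needs moments of the top eigenvalue of $X^TX$, and the
variances of the estimators. Dicker derives the latter from Wishart
moment formulas that involve sums over permutations.

In this paper we condition on $\y$ instead of $X$. Given $\y$, the vector
$X^T\y$ is Gaussian. As a result, $\T$ is an explicit function of three
scalars, each of which is a linear or quadratic form in a standard
Gaussian vector. Linearizing in these scalars replaces $h(\T)$ by a
quadratic polynomial, and for such a polynomial Stein's method is a
direct calculation. The only second derivatives we have to estimate are
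those of the bivariate function $h$.

\subsection{Distributional assumptions and notation}

As in \citet{dicker2012}, the $\x_i$ are iid $N(0,\Sigma)$, and
$\ee\sim N(0,\s^2I)$ is independent of $X$. We write $\|\cdot\|$ for the
Euclidean or operator norm, and $\|Y\|_p=(E\|Y\|^p)^{1/p}$ for a random
scalar, vector or matrix $Y$. The total variation distance is
$d_{TV}(u,v)=\sup_B|P(u\in B)-P(v\in B)|$, with $B$ ranging over Borel
sets. Three deterministic scales are used throughout:
\[
s^2=\s^2+\tau^2,\qquad
\Lambda=1+\|\Sigma\|+n^{-1}\tr(\Sigma),\qquad
\kappa=s^2\Lambda .
\]

\subsection{Remarks on earlier work}

\citet{verzelen2018} prove deviation inequalities for a closely related
estimator. \citet{chen2024} prove asymptotic normality of related moment
estimators in generalized linear models, using a central limit theorem
for $U$-statistics and the delta method. That argument yields
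convergence in distribution rather than a total variation bound. We know
of no earlier proof of the bound for general $h$ other than Dicker's.

The ingredients used here are classical. The conditioning in Lemma 1 is
the first step of the decomposition of \citet{bartlett1933}. Combining
Stein's equation \citep{stein1986} with Gaussian integration by parts is
the method of \citet{chatterjee2009} and \citet{nourdin2009}, and
quadratic forms are Chatterjee's motivating example. For an exact
quadratic polynomial, the calculation in Lemma A1 is known; see, for
instance, Lemma 5 of \citet{popa2026}. We add a remainder term to it.
Our contribution is to observe that, after conditioning, this elementary
case is enough for the whole theorem.

\subsection{Overview of the paper}

Section 2.1 gives the representation of $\T$. Section 2.2 treats
consistency, and Section 2.3 contains the main theorem and its
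application to the estimators. Theorems 1--3 are numbered to match
Dicker's. Section 3 is a brief discussion. Theorems 2 and 3 are proved in
the Appendix. The proof of Theorem 3 uses nothing from Section 2 except
Lemma 1.

\section{The estimators and smooth functions of $\T$}

\subsection{Motivation and the basic representation}

The vector $\g=\y/s$ is standard normal. Regressing $\x_i$ on $g_i$ gives
the coefficient vector and residual covariance matrix
\[
\mm=\Sigma\bb/s,\qquad \Gamma=\Sigma-\mm\mm^T .
\]
Since $\mm^T\Sigma^{-1}\mm=\tau^2/s^2<1$, the matrix $\Gamma$ is positive
definite. Each of $\|\mm\|^2$, $\|\Gamma\|$ and $n^{-1}\tr(\Gamma)$ is at
most $\Lambda$; the first two are at most $\|\Sigma\|$.

\begin{lemma}
Let $U=n^{-1}\|\g\|^2$ and $\vb=X^T\y/(\sqrt n\|\y\|)$. There is a vector
$\z\sim N(0,I_d)$, independent of $\g$, such that
\begin{equation}\label{rep}
T_1=s^2U,\qquad T_2=T_1\|\vb\|^2,\qquad
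\vb=U^{1/2}\mm+n^{-1/2}\Gamma^{1/2}\z .
\end{equation}
\end{lemma}

\begin{proof}
The residuals $\x_i-g_i\mm$ are iid $N(0,\Gamma)$ and are uncorrelated
with $\g$, hence independent of it. Thus $X=\g\mm^T+G\Gamma^{1/2}$, where
$G$ has iid $N(0,1)$ entries and is independent of $\g$. Take
$\z=G^T\g/\|\g\|$, whose conditional law given $\g$ is $N(0,I_d)$.
\end{proof}

For $\Sigma=I$, Dicker's estimators are
\[
\hat\tau^2=\frac{\|X^T\y\|^2-d\|\y\|^2}{n(n+1)},\qquad
\hat\s^2=T_1-\hat\tau^2 .
\]
In this case $\Gamma$ has eigenvalue $\s^2/s^2$ in the direction of $\bb$
(any direction if $\bb=0$), and eigenvalue $1$ on the orthogonal
complement. So (\ref{rep}) becomes
\[
\|\y\|^2=s^2Y,\qquad
\|X^T\y\|^2=Y\left\{(\tau Y^{1/2}+\s z)^2+s^2Y'\right\},
\]
with $Y\sim\chi^2_n$, $z\sim N(0,1)$ and $Y'\sim\chi^2_{d-1}$
independent. Therefore
\begin{equation}\label{split}
\begin{split}
n(n+1)\hat\tau^2&=\tau^2(Y^2-Y)+N,\\
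N&=Y\left\{2\s\tau Y^{1/2}z+\s^2(z^2-1)+s^2(Y'-d+1)\right\}.
\end{split}
\end{equation}
As $E(N\mid Y)=0$, $E(Y^2-Y)=n(n+1)$ and $ET_1=s^2$, the first theorem
follows.

\begin{thm}{\em [Unbiasedness]}
If $\Sigma=I$, then $E\hat\s^2=\s^2$ and $E\hat\tau^2=\tau^2$.
\end{thm}

\subsection{Consistency}

Second moments can also be read from (\ref{split}). The formulas below
are those of Dicker's Corollary A1, from which he obtains the expansions
in his Theorem 2.

\begin{thm}{\em [Consistency]}
Let $\Sigma=I$ and $c_n=2/\{n(n+1)^2\}$. Then
\begin{align*}
\Var(\hat\s^2)&=c_n\{d(n+2)s^4+(n+1)^2\s^4+4(n+2)\s^2\tau^2
 +(n+2)(n+5)\tau^4\},\\
\Var(\hat\tau^2)&=c_n\{d(n+2)s^4+2(n+2)(n+3)\s^2\tau^2
 +(4n^2+15n+15)\tau^4\},\\
\Cov(\hat\s^2,\hat\tau^2)&=-c_n\{d(n+2)s^4+(5n+9)\s^2\tau^2
 +2(n+2)(n+3)\tau^4\}.
\end{align*}
Hence both estimators have error $O_P\{s^2(d+n)^{1/2}/n\}$.
\end{thm}

\subsection{Asymptotic normality}

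Now let $\Sigma$ be arbitrary, let $h\in C^2(\R^2)$, and put
$\lambda_1=\|n^{-1}X^TX\|$. Dicker's bound is expressed through
\begin{align*}
\gamma_k&=E\left\{\|\nabla h(\T)\|^4(\lambda_1+1)^6
 (n^{-1}\|\ee\|^2)^k\right\},\\
\eta_k&=E\left\{\|\nabla^2h(\T)\|^4(\lambda_1+1)^{12}
 (n^{-1}\|\ee\|^2)^k\right\},\\
\xi&=\gamma_4^{1/4}+\gamma_2^{1/4}+\gamma_0^{1/4}\tau(\tau+1),\\
\nu&=\eta_8^{1/4}+\eta_4^{1/4}+\eta_0^{1/4}\tau^2(\tau^2+1)
 +\gamma_4^{1/4}+\gamma_0^{1/4}(\tau^2+1).
\end{align*}
Our argument gives a bound without these random weights, which is part
(i) below. Dicker's form is part (ii).

\begin{thm}{\em [Asymptotic normality]}
Suppose that $\psi^2=\Var\{h(\T)\}\in(0,\infty)$ and let
$w\sim N\{Eh(\T),\psi^2\}$. There is an absolute constant $C$ such that
the following hold for all $n$, $d$, $\bb$, $\s^2$, $\Sigma$ and $h$.
\begin{itemize}
\item[(i)] $\displaystyle
d_{TV}\{h(\T),w\}\le
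C\,\frac{\kappa\|\nabla h(\T)\|_3+\kappa^2\|\nabla^2h(\T)\|_3}{n\psi}$.
\item[(ii)] $\displaystyle
d_{TV}\{h(\T),w\}\le C\,\frac{\omega\,\xi\nu}{n^{3/2}\psi^2}$, where
$\omega=\max\{1,\|\Sigma\|\}$. For $n\ge49$, the factor $\omega$ may be
omitted.
\end{itemize}
\end{thm}

\begin{rk}
Dicker states (ii) with $\|\Sigma\|^{3/2}$ in place of $\omega$. This
follows from (ii) whenever $\|\Sigma\|$ is bounded away from zero, with
the same $C$ if $\|\Sigma\|\ge1$. Some such reading of his
$O(\cdot)$ is necessary. Indeed, take $\bb=0$, $\s=1$, $h(\T)=T_1$ and
$\Sigma=\delta I$, and let $\delta\to0$ with $n,d$ fixed. Then
$\|\Sigma\|^{3/2}\xi\nu\to0$, whereas $h(\T)\sim\chi^2_n/n$ keeps a
fixed, non-normal law.
\end{rk}

\begin{ex}[$\hat\s^2$, $\hat\tau^2$ and the signal-to-noise ratio]
We follow the truncation argument of Dicker's Example 2. Let $\Sigma=I$,
let $d/n$ be bounded, and let $\bth=(\s^2,\tau^2)^T$ lie in a compact set
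$\Theta\subset(0,\infty)^2$. Then $\kappa=O(1)$, and
$\hat\bth=(\hat\s^2,\hat\tau^2)^T=A\T$ for a deterministic matrix $A$ of
bounded norm. Choose compactly supported $q_1,q_2,q_0\in C^2(\R^2)$ that
equal $u_1$, $u_2$ and $u_2/u_1$, respectively, on a neighborhood of
$\Theta$. By Theorem 2,
$n\Var\{\nabla q_j(\bth)^T\hat\bth\}=\psi_j^2+O(n^{-1})$, where
\begin{gather*}
\psi_1^2=2\left(\frac dn s^4+\s^4+\tau^4\right),\qquad
\psi_2^2=2\left\{\left(1+\frac dn\right)s^4-\s^4+3\tau^4\right\},\\
\psi_0^2=\frac{2}{\s^8}\left\{\left(1+\frac dn\right)s^8-\s^4s^4\right\}
\end{gather*}
are bounded away from zero. Theorem 1, together with (\ref{poin}) and
(\ref{DT}) in the Appendix, gives $\|\hat\bth-\bth\|_4=O(n^{-1/2})$. By
Taylor's formula, $q_j(\hat\bth)$ therefore has mean
$q_j(\bth)+O(n^{-1})$ and standard deviation $n^{-1/2}\psi_j+O(n^{-1})$.
By Chebyshev's inequality, it equals the corresponding estimator outside
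an event of probability $O(n^{-1})$. Now apply Theorem 3(i) to
$h=q_j\circ A$, whose derivatives are bounded. Since the distance between
$N(a,b^2)$ and $N(0,1)$ is $O(|a|+|b-1|)$, we recover Dicker's
Corollaries 1 and 2.
\end{ex}

\begin{cor}
Let $\Sigma=I$ and $d/n\to\rho\in[0,\infty)$. Uniformly for $\s^2,\tau^2$
in a compact subset of $(0,\infty)$, each of
\[
\sqrt n\,\frac{\hat\s^2-\s^2}{\psi_1},\qquad
\sqrt n\,\frac{\hat\tau^2-\tau^2}{\psi_2},\qquad
\sqrt n\,\frac{\hat\tau^2/\hat\s^2-\tau^2/\s^2}{\psi_0}
\]
is within total variation distance $O(n^{-1/2})$ of $N(0,1)$.
\end{cor}

\section{Discussion}

In the coordinates $(X,\ee)$, the statistic $T_2$ has degree four, and
its quartic part contributes to the limiting variance when $d$ is
proportional to $n$. This is why a general tool such as Chatterjee's is
natural there. Lemma 1 absorbs the product of $X$ and $\y$ into the
single Gaussian vector $\z$, after which only terms of degree at most two
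matter. The lemma relies on the joint normality of $(X,\y)$, so the
argument says nothing about non-Gaussian designs. We have not revisited
Dicker's Propositions 1 and 2, which concern estimators for unknown
$\Sigma$.

\section*{Appendix}

\subsection*{Proof of Theorem 2}

The moments $EY^k=n(n+2)\cdots(n+2k-2)$ give
\[
\Var(Y^2-Y)=8n(n+2)^2+2n,\qquad \Cov(Y^2-Y,Y)=2n(2n+3).
\]
Given $Y$, the three terms of $N$ in (\ref{split}) are centered and
uncorrelated, so
\[
EN^2=2n(n+2)\{2(n+4)\s^2\tau^2+\s^4+(d-1)s^4\}.
\]
The formula for $\Var(\hat\tau^2)$ follows from
$n^2(n+1)^2\Var(\hat\tau^2)=\tau^4\Var(Y^2-Y)+EN^2$. The other two follow
from $\hat\s^2=T_1-\hat\tau^2$ and
\[
\Var(T_1)=\frac{2s^4}{n},\qquad
\Cov(T_1,\hat\tau^2)=\frac{2(2n+3)s^2\tau^2}{n(n+1)} .
\]

\subsection*{Proof of Theorem 3}

Let $\Z$ be a standard normal vector, and let $D$ denote the gradient
with respect to $\Z$. For a vector-valued function, $D$ gives the matrix
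whose columns are the gradients of the components. The symbol $\lesssim$
hides a constant that depends at most on the exponent $p$ of the norm
being bounded. We use two textbook facts.

\medskip\noindent
{\em Stein's equation} \citep[Section 3.3]{nourdin2012}. For any
integrable random variable $F$,
\begin{equation}\label{stein}
d_{TV}\{F,N(0,1)\}\le\sup\left\{|E\{f'(F)-Ff(F)\}|:\
f\in C^1(\R),\ |f|\le2,\ |f'|\le2\right\}.
\end{equation}

\noindent
{\em The Gaussian Poincar\'e inequality}
\citep{chernoff1981,pisier1986}. If $F$ is a $C^1$ function of $\Z$ and
$2\le p<\infty$, then
\begin{equation}\label{poin}
\|F-EF\|_p\lesssim\|DF\|_p ,
\end{equation}
with constant $1$ when $p=2$.

\begin{alemma}
Let $F$ be a $C^1$ function of $\Z$ with variance $\psi^2\in(0,\infty)$,
and let $P=\va^T\Z+\Z^TM\Z$, where $\va$ is a fixed vector and $M$ is a
fixed symmetric matrix. Then
\[
d_{TV}\{F,N(EF,\psi^2)\}\le\frac{12}{\psi}
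\left\{\|M\|+\|D(F-P)\|_2\right\}.
\]
\end{alemma}

\begin{proof}
We may assume that $EF=0$, $\psi=1$ and $\delta=\|D(F-P)\|_2\le1$. Put
$L=P-\tr(M)$ and $R=F-L$. By (\ref{poin}), $\|R\|_2\le\delta$. Hence
$EL^2=\|\va\|^2+2\tr(M^2)$ satisfies $|EL^2-1|\le3\delta$ and $EL^2\le4$.

Let $\vv=\va+M\Z$, so that $\|\vv\|_2\le2$ and
$L=\Z^T\vv-\mathrm{div}\,\vv$. For $f$ as in (\ref{stein}), Gaussian
integration by parts gives $E\{Lf(F)\}=E\{f'(F)\vv^TDF\}$. Thus
\begin{equation}\label{ibp}
E\{f'(F)-Ff(F)\}=E\{f'(F)(1-\vv^TDP-\vv^TDR)\}-E\{Rf(F)\}.
\end{equation}
The variable $\vv^TDP=\|\va\|^2+3\va^TM\Z+2\Z^TM^2\Z$ has mean $EL^2$ and
variance
\[
9\|M\va\|^2+8\tr(M^4)\le9\|M\|^2EL^2\le36\|M\|^2 .
\]
So (\ref{ibp}) is at most $2(3\delta+6\|M\|+2\delta)+2\delta$ in absolute
value.
\end{proof}

\begin{proof}[Proof of part (i)]
Assume that the right-hand side is finite, and take $\Z=(\g,\z)$ from
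Lemma 1. With
\[
U=n^{-1}\|\g\|^2,\qquad V=n^{-1/2}\mm^T\Gamma^{1/2}\z,\qquad
W=n^{-1}\z^T\Gamma\z,
\]
that lemma says
\[
\T=s^2\left(U,\ \|\mm\|^2U^2+2U^{3/2}V+UW\right)^T,
\]
which is a $C^1$ function of $\Z$. Up to an additive constant, its
linearization at the mean $(1,0,EW)$ of $(U,V,W)$ is
\[
\PP=s^2\left(U,\ (2\|\mm\|^2+EW)U+2V+W\right)^T .
\]

We first compare $\T$ with $\PP$. For a fixed matrix $B$ and $p\ge2$, we
have $\|B\Z\|_p\lesssim\{\tr(B^TB)\}^{1/2}$, by diagonalizing $B^TB$ and
using the triangle inequality in $L^{p/2}$. Since
$\|\Gamma^{1/2}\mm\|\le\Lambda$ and $\tr(\Gamma^2)\le n\Lambda^2$, it
follows that
\[
\|DU\|_p\lesssim n^{-1/2},\qquad
\|DV\|_p,\ \|DW\|_p\lesssim\Lambda n^{-1/2}.
\]
By (\ref{poin}), the same bounds hold for $U-1$, $V$ and $W-EW$,
respectively. Now $T_1=P_1$, and
\[
\begin{split}
s^{-2}D(T_2-P_2)={}&\{2\|\mm\|^2(U-1)+3U^{1/2}V+W-EW\}DU\\
&+2(U^{3/2}-1)DV+(U-1)DW .
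\end{split}
\]
Since $|U^{3/2}-1|\le|U-1|(U+1)$, each term is a product of two factors,
of orders $n^{-1/2}$ and $\Lambda n^{-1/2}$ in every $L^p$. Also
$\|D\PP\|_p\lesssim\kappa n^{-1/2}$. By H\"older's inequality,
\begin{equation}\label{DT}
\|D(\T-\PP)\|_p\lesssim\kappa n^{-1},\qquad
\|D\T\|_p\lesssim\kappa n^{-1/2}.
\end{equation}

Let $\vc=E\nabla h(\T)$, and apply Lemma A1 with $F=h(\T)$ and
$P=\vc^T\PP$. The matrices of the quadratic forms $U$ and $W$ are $I/n$
and $\Gamma/n$, so $\|M\|\lesssim\kappa\|\vc\|/n$. By the chain rule,
\[
D(F-P)=D\T\,\{\nabla h(\T)-\vc\}+D(\T-\PP)\,\vc .
\]
Applying (\ref{poin}) to the two coordinates of $\nabla h(\T)$, and then
H\"older's inequality, gives
\[
\|\nabla h(\T)-\vc\|_{5/2}\lesssim\|D\T\|_{15}\|\nabla^2h(\T)\|_3 .
\]
Hence, by (\ref{DT}),
\[
\begin{split}
\|D(F-P)\|_2&\le\|D\T\|_{10}\|\nabla h(\T)-\vc\|_{5/2}
 +\|D(\T-\PP)\|_2\|\vc\|\\
&\lesssim n^{-1}\left\{\kappa^2\|\nabla^2h(\T)\|_3+\kappa\|\vc\|\right\}.
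\end{split}
\]
As $\|\vc\|\le\|\nabla h(\T)\|_3$, part (i) follows.
\end{proof}

\begin{proof}[Proof of part (ii)]
It remains to replace $\kappa$ by the random weight
$K=(1+\lambda_1)(\tau^2+n^{-1}\|\ee\|^2)$. By the triangle inequality,
\begin{equation}\label{K}
\begin{split}
\|K\nabla h(\T)\|_4&\le\tau^2\gamma_0^{1/4}+\gamma_4^{1/4}
 \le\min\{\xi,\nu\},\\
\|K^2\nabla^2h(\T)\|_4&\le2(\tau^4\eta_0^{1/4}+\eta_8^{1/4})\le2\nu .
\end{split}
\end{equation}

Suppose that $n\ge49$, and let $\mathbf u$ be a leading unit eigenvector
of $\Sigma$. Both $n^{-1}\|X\mathbf u\|^2$ and $n^{-2}\tr(XX^T)$ are at
most $\lambda_1$. Hence $2K\ge\kappa Q_1Q_2$, where
\[
Q_1=\frac{1+n^{-1}\|X\mathbf u\|^2+n^{-2}\tr(XX^T)}{\Lambda},\qquad
Q_2=\frac{\tau^2+n^{-1}\|\ee\|^2}{s^2}.
\]
These are independent, and each is a convex combination of the constant
$1$ and variables with law $\chi^2_n/n$ (expand the trace over the
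columns of $X$). By convexity,
\[
EQ_i^{-24}\le E(\chi^2_n/n)^{-24}=\prod_{j=1}^{24}\frac{n}{n-2j}
\lesssim1 ,
\]
so $\|\kappa/K\|_{24}\lesssim1$. H\"older's inequality and (\ref{K}) now
give
\[
\kappa\|\nabla h(\T)\|_3\lesssim\min\{\xi,\nu\},\qquad
\kappa^2\|\nabla^2h(\T)\|_3\lesssim\nu .
\]
Thus part (i) gives $d_{TV}\{h(\T),w\}\lesssim\nu/(n\psi)$. By
(\ref{poin}) and (\ref{DT}), we also have
$\psi\le\|D\T\|_6\|\nabla h(\T)\|_3\lesssim\xi n^{-1/2}$. Together these
prove (ii), without the factor $\omega$.

For $n\le48$ the assertion holds because its right-hand side is bounded
below; that is, $\psi^2\lesssim\omega\xi\nu$. To check this, note that
$t=\log U$ has a log-concave density. Every such law on $\R$ satisfies
$\Var f(t)\le C'Ef'(t)^2$ for all $f\in C^1$, with some finite $C'$
\citep{bobkov1999}, and only $48$ laws occur here. Poincar\'e
inequalities tensorize, so $(t,\z)$ satisfies one with an absolute
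constant. By (\ref{rep}),
\[
\partial_tT_1=T_1,\qquad
\partial_tT_2=T_1(\|\vb\|^2+U^{1/2}\mm^T\vb),\qquad
\nabla_{\z}T_2=2n^{-1/2}T_1\Gamma^{1/2}\vb .
\]
Moreover $\|\vb\|^2\le\lambda_1$ and
$T_1\le(1+Q)(\tau^2+n^{-1}\|\ee\|^2)$, where
$Q=\|X\bb\|^2/(n\tau^2)\sim\chi^2_n/n$ (take $Q=0$ if $\tau=0$). So these
derivatives have norm $\lesssim\omega^{1/2}(1+U^{1/2})(1+Q)K$. By
H\"older's inequality and (\ref{K}),
\[
\psi\lesssim\omega^{1/2}\|K\nabla h(\T)\|_4
\le\omega^{1/2}\min\{\xi,\nu\}. \qedhere
\]
\end{proof}

\end{document}
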